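\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\p}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ff}[2]{{#1}^{\underline{#2}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Bin}{Bin}

\title[Reverse Thinning]{A Reverse Thinning Lemma via Bessel Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

ABSTRACT. We ask how much relative entropy thinning can destroy, and prove a converse to Yu's Thinning Lemma for arbitrary laws on $\N$. Let $\pi_T$ be the Poisson law of mean $T$. For fixed $a\in(0,1)$ and $T$, and $\eps\to0$, we determine up to a power of $\log(1/\eps)$ the largest $H(X|\pi_T)$ compatible with $H(T_a(X)|\pi_{aT})\le\eps$. It is $\eps^{1-o(1)}$. As $T\to\infty$, the same method shows that the number of Poisson moments needed to force a law on $\N$ to be close to $\pi_T$ is asymptotic to $3T$, and it gives the limit profile of this transition. Consequently, among laws of mean $T$ whose relative entropy is at least a fixed $h\in(0,\log 2)$, the fastest rate in the Law of Thin Numbers with $N$ summands is $N^{-6T+O(\sqrt T)}$.

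\section{Introduction}

\subsection{Thinning}

Let $\N=\{0,1,\dots\}$, and let $\pi_T(k)=e^{-T}T^k/k!$ be the Poisson law of mean $T>0$. Thinning, which goes back to R\'enyi \cite{R}, keeps each of $X$ objects independently with probability $a$.

\medskip

\textbf{Definition}: For $a\in(0,1)$ and an $\N$-valued random variable $X$, the \emph{$a$--thinning} $T_a(X)$ is a random variable whose conditional law given $X$ is $\Bin(X,a)$.

\medskip

If $X$ has density $f$ with respect to $\pi_T$, its relative entropy is
\[
H(X|\pi_T)=\sum_{k\in\N}\phi(f(k))\,\pi_T(k),\qquad \phi(x):=x\log x-x+1 .
\]
Thinning sends $\pi_T$ to $\pi_{aT}$, and Yu's Thinning Lemma \cite{Y} states that
\begin{equation}\label{eq:Yu}
H(T_a(X)|\pi_{aT})\le a\,H(X|\pi_T).
\end{equation}
A closely related result is the Law of Thin Numbers \cite{HJK1}. If $\E X=T$ and $H(X|\pi_T)<\infty$, and if the $X_i$ are independent copies of $X$, thinned independently, then
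\[
D_N(X):=H\Big(\sum_{i=1}^N T_{1/N}(X_i)\,\Big|\,\pi_T\Big)\longrightarrow0 .
\]
Kavvadias \cite{K} recently derived both results from the Poisson--F\"ollmer process. He also improved \eqref{eq:Yu} under a convexity assumption, described its equality cases, and obtained new upper bounds on $D_N$.

These results say that thinning destroys at least a certain amount of entropy. We ask the opposite question: \emph{given $H(X|\pi_T)$, how small can $H(T_a(X)|\pi_{aT})$ be, and how fast can $D_N(X)$ tend to zero?}

The first question has no Gaussian counterpart. Densities proportional to $1+\cos(Mx)$ with respect to the Gaussian measure have relative entropy bounded away from zero as $M\to\infty$, while the Ornstein--Uhlenbeck semigroup removes almost all of it in any fixed time. On $\N$ a density cannot oscillate arbitrarily fast, and there is a genuine obstruction.

\subsection{Lower bounds and moment problems}

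Thinning is injective on laws \cite{HJK1}, a fact used in \cite{K} for the equality cases. Quantitative injectivity has been studied under the name of lossy population recovery. Improving on Moitra and Saks \cite{MS}, Polyanskiy, Suresh and Wu \cite[Proposition 9]{PSW} showed that, for $a<1/2$, knowing the thinned law within $\eps$ in $\ell^1$ determines $\p(X=0)$ within $O(\eps^{a/(1-a)})$. This exponent is optimal over all pairs of laws.

Harremo\"es, Johnson and Kontoyiannis \cite[Theorem 22]{HJK2} proved a lower bound in the Law of Thin Numbers. If the first moment of $X$ that differs from the Poisson one has order $\kappa\ge2$, and $\E X^{\kappa+1}<\infty$, then $\liminf N^{2\kappa-2}D_N(X)>0$. Their bound is in terms of that moment, and gives no control of $\kappa$ by $H(X|\pi_T)$.

This leads to a moment problem. Let $\mathcal M_n(T)$ be the class of $\N$-valued random variables whose first $n$ moments are those of $\pi_T$. Bonferroni's inequalities give $d_{\mathrm{TV}}(X,\pi_T)\le(2T)^n/n!$ on $\mathcal M_n(T)$, which is small once $n\ge 2eT$. The problem of bounding the single probability $\p(X=0)$ on $\mathcal M_n(T)$ is Selberg's model sieve problem, where the transition occurs at $n\sim2T$; see \cite{S} and Brady's thesis \cite{B}. We know of no earlier sharp converse to \eqref{eq:Yu}, and of no earlier determination of the threshold for the whole law.

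\subsection{Results}

Throughout, $C$ denotes positive absolute constants. The Bessel functions of the first kind satisfy $\sum_{\nu\in\Z}J_\nu(2t)^2=1$, so there is a symmetric random variable $W_t$ with
\[
\p(W_t=\nu)=J_\nu(2t)^2,\qquad \nu\in\Z .
\]
Let $Z_T\sim\pi_T$ be independent of it. Our main result compares the two entropies through the tail of $Z_T+W_t$. It makes no convexity, boundedness or moment assumption on $X$.

\begin{theorem}[Reverse Thinning Lemma]\label{thm:main}
Let $T>0$, $a\in(0,1)$, and let $n\ge\max(2,eT)$ be an integer. Put
\[
t=(1-a)T,\qquad \eta=\sqrt{a(1-a)T^3/n},
\]
\[
\eps_n=e^{-2t}\pi_{aT}(n),\qquad \Omega_n=\p(Z_T+W_t\ge n).
\]
\begin{enumerate}
\item Every $\N$-valued $X$ with $H(T_a(X)|\pi_{aT})\le e^{-7\eta}\eps_n$ satisfies
\[
H(X|\pi_T)\le Cn^4\log(n/T)\,\Omega_n .
\]
\item There is an $\N$-valued $X$ with $H(T_a(X)|\pi_{aT})\le e^{2\eta}\eps_n$ and
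\[
H(X|\pi_T)\ge \Omega_n/(Cn).
\]
\end{enumerate}
\end{theorem}

When $n\ge aT^3$ we have $\eta\le1$, and the two parts match up to factors polynomial in $n$ and $\log(n/T)$. In particular they determine the function
\[
\omega_{a,T}(\eps):=\sup\big\{H(X|\pi_T):H(T_a(X)|\pi_{aT})\le\eps\big\}
\]
near zero, up to logarithmic factors.

\begin{corollary}\label{cor:fixed}
Fix $T>0$ and $a\in(0,1)$. For all sufficiently small $\eps>0$, if $n$ is the largest integer with $\pi_{aT}(n)\ge\eps$, then
\[
n^{-C}\le\frac{\omega_{a,T}(\eps)}{\eps\,a^{-n}\,e^{2(1-a)\sqrt{Tn}}}\le n^{C}.
\]
In particular, $\omega_{a,T}(\eps)=\eps^{\,1-\frac{\log(1/a)+o(1)}{\log\log(1/\eps)}}$ as $\eps\to0$.
\end{corollary}

Thus \eqref{eq:Yu} cannot be reversed with any constant. However, for each $\delta>0$ we have $H(T_a(X)|\pi_{aT})\ge H(X|\pi_T)^{1+\delta}$ whenever $H(X|\pi_T)$ is small enough in terms of $a,T,\delta$. The exponent does not deteriorate for small $a$, in contrast with the worst-case $\ell^1$ problem of \cite{PSW}.

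We next let $T\to\infty$. Then $Z_T$ is close to $T$, while $W_T$ spreads over $[-2T,2T]$, which suggests a transition at $n=3T$. For the moment problem we find its exact shape. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:cutoff}
Fix $x\in\R$. If $T\to\infty$ and $n=3T+x\sqrt T+o(\sqrt T)$, then
\[
\sup_{X\in\mathcal M_n(T)}H(X|\pi_T)\longrightarrow\Phi(-x)\log2,\qquad
\sup_{X\in\mathcal M_n(T)}d_{\mathrm{TV}}(X,\pi_T)\longrightarrow\frac{\Phi(-x)}2 .
\]
The limits are unchanged if the suprema are restricted to densities $f\le2$.
\end{theorem}

This gives the fastest possible convergence in the Law of Thin Numbers, and the order of the smallest possible entropy after strong thinning.

\begin{corollary}\label{cor:rate}
Fix $h\in(0,\log2)$ and define $x_h$ by $\Phi(-x_h)\log2=h$. Let $\gamma_T(h)$ be the supremum of the $\gamma$ for which some $X$ with $\E X=T$ and $H(X|\pi_T)\ge h$ satisfies $D_N(X)=O(N^{-\gamma})$ as $N\to\infty$. Then
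\[
\gamma_T(h)=6T+2x_h\sqrt T+o(\sqrt T),\qquad T\to\infty .
\]
\end{corollary}

\begin{corollary}\label{cor:large}
Fix $h\in(0,\log2)$ and $a\in(0,1)$. Let $\ell_{a,T}(h)$ be the infimum of $H(T_a(X)|\pi_{aT})$ over all $X$ with $H(X|\pi_T)\ge h$. Then
\[
\limsup_{T\to\infty}\Big|\frac1T\log\ell_{a,T}(h)-\log\frac{e\,a^3}{27}\Big|\le5\sqrt a .
\]
\end{corollary}

\begin{remark}
Corollary \ref{cor:large} is sharp as $a\to0$. We do not determine the exact exponential rate for a fixed $a$. We have not tried to optimize the powers of $n$ in Theorem \ref{thm:main}.
\end{remark}

\subsection{Organization}

Section \ref{s:prelim} collects facts about the Poisson semigroup, Bessel functions and Charlier polynomials. Subsection \ref{ss:invert} contains the central estimate, which recovers a nonnegative function from finitely many values of its image under the semigroup. Theorem \ref{thm:main} and Corollary \ref{cor:fixed} are proved in Subsection \ref{ss:reverse}, Theorem \ref{thm:cutoff} and Corollary \ref{cor:large} in Subsection \ref{ss:cutoff}, and Corollary \ref{cor:rate} in Subsection \ref{ss:rates}. Two computational lemmas are proved in the Appendix.

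\section{Preliminaries}\label{s:prelim}

\subsection{The Poisson semigroup}

We set $\pi_t(k)=0$ for $k<0$ and write
\[
P_tg(m)=\sum_{k\ge0}g(m+k)\pi_t(k),\qquad \ff xk=x(x-1)\cdots(x-k+1).
\]
As in \cite[Lemma 3.1]{K}, if $X$ has density $f$ with respect to $\pi_T$, then $T_a(X)$ has density $P_{(1-a)T}f$ with respect to $\pi_{aT}$. Moments are described by the same semigroup:
\begin{equation}\label{eq:mom}
\sum_{x\in\N}\ff xk f(x)\pi_t(x)=t^kP_tf(k).
\end{equation}
Hence $X\in\mathcal M_n(T)$ if and only if $P_Tf=1$ on $\{0,\dots,n\}$.

We use two elementary facts. First,
\begin{equation}\label{eq:phi}
\frac{(x-1)^2}{2M}\le\phi(x)\le(x-1)^2\qquad(0\le x\le M,\ M\ge1).
\end{equation}
Second, $\ff nk\ge(n/e)^k$ for $0\le k\le n$, and therefore
\begin{equation}\label{eq:min}
\pi_s(n)\le\pi_s(m)\qquad(0\le m\le n,\ n\ge es).
\end{equation}

\subsection{The Bessel basis}

Fix $t>0$ and write $J_\nu=J_\nu(2t)$, so that
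\begin{equation}\label{eq:gen}
\sum_{\nu\in\Z}J_\nu z^\nu=e^{t(z-1/z)},\qquad
J_\nu=e^t\sum_{k\ge0}\frac{(-t)^k}{k!}\pi_t(\nu+k).
\end{equation}
We recall from \cite[Chapter II]{W} that
\begin{equation}\label{eq:bessel}
J_{-\nu}=(-1)^\nu J_\nu,\qquad \nu J_\nu=t(J_{\nu-1}+J_{\nu+1}),\qquad |J_\nu|\le\frac{t^{|\nu|}}{|\nu|!},
\end{equation}
and that $J_\nu\sim t^\nu/\nu!$ as $\nu\to+\infty$. The generating function has modulus one on the unit circle. Hence the translates
\[
\psi_l(j):=J_{j-l},\qquad l\in\Z,
\]
form an orthonormal basis of $\ell^2(\Z)$. They are useful to us because $P_t\psi_l$ vanishes to the left of $l$.

\begin{lemma}\label{lem:bessel}
The following hold.
\begin{enumerate}
\item $P_t\psi_l(m)=\pi_t(m-l)$ for all $l,m\in\Z$.
\item $\sum_\nu|J_\nu|\le3(1+t)$.
\item $J_\nu>0$ for every integer $\nu\ge2t-1$.
\item If $T\ge\max(1,t)$ and $y\ge0$, then $\p(W_t\ge2T+y)\le\exp(1-2yT^{-1/3})$.
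\end{enumerate}
\end{lemma}

\begin{proof}
The operator $P_t$ multiplies generating functions by $e^{t/z-t}$, which gives (1). Parseval's identity gives $\sum\nu^2J_\nu^2=2t^2$, and (2) follows from the Cauchy--Schwarz inequality with weights $1+\nu^2$.

For large $k$ we have $0<J_{k+1}\le J_k$. If this holds for some $k\ge2t$, then $J_{k-1}=(k/t)J_k-J_{k+1}\ge J_k$. Downward induction proves (3).

Parseval's identity on $|z|=e^\theta$ gives $\E e^{2\theta W_t}\le e^{4t\sinh\theta}$ for $\theta>0$. For $\theta=T^{-1/3}$ we have $4t\sinh\theta\le4T\theta+1$, and (4) is Markov's inequality.
\end{proof}

\subsection{Charlier polynomials}

The monic orthogonal polynomials of $\pi_t$ satisfy
\begin{equation}\label{eq:charlier}
\begin{gathered}
\sum_{d\ge0}Q_d(x)\frac{v^d}{d!}=e^{-tv}(1+v)^x,\\
Q_{d+1}(x)=(x-t-d)Q_d(x)-td\,Q_{d-1}(x).
\end{gathered}
\end{equation}
The polynomials $c_d=Q_d/\sqrt{t^dd!}$ form an orthonormal basis of $L^2(\pi_t)$, and they are self-dual:
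\begin{equation}\label{eq:dual}
\pi_t(x)c_d(x)^2=\pi_t(d)c_x(d)^2,\qquad x,d\in\N;
\end{equation}
see \cite[\S2.81]{Sz}. The following estimate is proved in the Appendix.

\begin{lemma}\label{lem:charlier}
For every $t>0$ and every integer $x\in[0,4t]$ there is an integer $d\in[0,t]$ with $\pi_t(x)c_d(x)^2\ge1/(400(1+t))$.
\end{lemma}

The next lemma is the classical Christoffel bound on an atom, applied to a shift of the density. For $x=m=0$ it is Selberg's upper bound sieve in the model problem of \cite{S}.

\begin{lemma}\label{lem:atom}
Let $f:\N\to[0,\infty)$ satisfy $P_tf=1$ on $\{0,\dots,n\}$. If $m,x,D\in\N$ and $m+2D\le n$, then
\begin{equation}\label{eq:atom}
f(m+x)\,\pi_t(x)\sum_{d\le D}c_d(x)^2\le1 .
\end{equation}
In particular, if $n\ge2t$, then $f(i)\le400(1+t)$ for $0\le i<n+2t$.
\end{lemma}

\begin{proof}
By \eqref{eq:mom}, the measure $f(m+\cdot)\pi_t$ has the same moments as $\pi_t$ up to order $n-m$. For $q(y)=\sum_{d\le D}c_d(x)c_d(y)$ we get
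\[
f(m+x)\pi_t(x)q(x)^2\le\sum_yq(y)^2f(m+y)\pi_t(y)=\sum_yq(y)^2\pi_t(y)=q(x),
\]
which is \eqref{eq:atom}. For the last assertion take $D=\lfloor t\rfloor$, $m=\min(i,n-2D)$ and $x=i-m\in[0,4t]$, and apply Lemma \ref{lem:charlier}.
\end{proof}

\section{Results}

\subsection{Inverting the Poisson semigroup}\label{ss:invert}

Suppose that $g\in\ell^2(\Z)$ and $P_tg(m)=0$ for all $m\le n$. Then $g$ is a combination of the $\psi_l$ with $l>n$, so $|g(j)|\le\|g\|_2\,\p(W_t>n-j)^{1/2}$. For $g=f-1$, with $f$ a density, no such norm is available, and $g$ may grow faster than exponentially. We show that a bound from below is enough.

\begin{proposition}\label{prop:key}
Let $t>0$ and let $n\ge et$ be an integer. If $g:\N\to[-1,\infty)$ satisfies $P_tg=0$ on $\{0,\dots,n\}$, then
\[
|g(j)|\le Cn^{3/2}\,\p(W_t\ge n-j)^{1/2},\qquad0\le j\le n .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: extension to $\Z$.} Since $|g|\le g+2$, we have $P_t|g|\le2$ on $\{0,\dots,n\}$. For $m<0$ put $\rho(m)=\sum_{i\ge0}g(i)\pi_t(i-m)$. As $\pi_t(i+k)\le\pi_t(i)t^k/k!$, the sum of the absolute values of the terms is at most $2t^{|m|}/|m|!$. Define
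\[
g(i):=-e^t\sum_{m=i}^{-1}\frac{(-t)^{m-i}}{(m-i)!}\rho(m),\qquad i<0 .
\]
By the binomial theorem, $|g(i)|\le2e^t(2t)^{|i|}/|i|!$ for $i<0$, and
\[
\sum_{i=m}^{-1}g(i)\pi_t(i-m)=-\rho(m),\qquad m<0.
\]
Thus $P_tg(m)=0$ for all integers $m\le n$, and $\sup_{m\le n}P_t|g|(m)<\infty$. The second formula in \eqref{eq:gen} now shows that $\sup_{l\le n}\sum_i|\psi_l(i)g(i)|<\infty$ and
\begin{equation}\label{eq:orth}
\sum_{i\in\Z}\psi_l(i)g(i)=e^t\sum_{k\ge0}\frac{(-t)^k}{k!}P_tg(l-k)=0,\qquad l\le n .
\end{equation}

\emph{Step 2: a reproducing formula.} Let
\[
K(j,i):=\sum_{l>n}\psi_l(j)\psi_l(i)=\mathbf 1_{i=j}-\sum_{l\le n}\psi_l(j)\psi_l(i).
\]
Up to signs and a change of indices, this is the discrete Bessel kernel of \cite{BOO,J}. By \eqref{eq:orth}, Lemma \ref{lem:bessel}(2) and Fubini's theorem,
\begin{equation}\label{eq:repro}
g(j)=\sum_{i\in\Z}K(j,i)g(i),\qquad j\in\Z .
\end{equation}
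Write $i-j=(i-l)-(j-l)$ and use the recurrence in \eqref{eq:bessel}. The sum over $l>n$ telescopes to the known identity
\begin{equation}\label{eq:CD}
(i-j)K(j,i)=t\,(J_{j-n-1}J_{i-n}-J_{j-n}J_{i-n-1}).
\end{equation}

\emph{Step 3: the estimate.} Put $i_0=n+\lceil2t\rceil$ and
\[
M^2=\sum_{i<i_0}g(i)^2<\infty,\qquad \sigma_j^2=\p(W_t\ge n-j)=\sum_{l\ge n}J_{j-l}^2 .
\]
Let $j\le n$ be any integer. By the Cauchy--Schwarz inequality, the terms $i<i_0$ contribute at most $\sigma_jM$ to \eqref{eq:repro} in absolute value.

If $i\ge i_0$ and $\nu=i-n$, then $2t\le\nu\le i-j$. Lemma \ref{lem:bessel}(3) and the recurrence give $0<tJ_{\nu-1}\le\nu J_\nu$. Hence \eqref{eq:CD} yields
\[
|K(j,i)|\le(|J_{j-n-1}|+|J_{j-n}|)J_\nu\le2\sigma_j\psi_n(i).
\]
Since $\psi_n>0$ on $[i_0,\infty)$, the case $l=n$ of \eqref{eq:orth} controls the whole tail of $g$:
\[
\sum_{i\ge i_0}\psi_n(i)|g(i)|\le\sum_{i\ge i_0}\psi_n(i)(g(i)+2)
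\le-\sum_{i<i_0}\psi_n(i)g(i)+6(1+t)\le M+6(1+t).
\]
Altogether,
\begin{equation}\label{eq:boot}
|g(j)|\le\sigma_j\big(3M+12(1+t)\big),\qquad j\le n .
\end{equation}

It remains to bound $M$. From $t\le n/e$ and $n!\ge e(n/e)^n$ we get $|J_{n+k}|\le e^{-k-1}$ for $k\ge0$. Therefore
\[
\sum_{j<0}\sigma_j^2=\sum_{k\ge1}kJ_{n+k}^2\le(e^2-1)^{-2}<\frac1{36}.
\]
Use \eqref{eq:boot} at the negative integers, and Lemma \ref{lem:atom} with $f=1+g$ on $[0,i_0)$. This gives
\[
M\le\tfrac12M+2(1+t)+400(1+t)\sqrt{i_0}.
\]
So $M\le Cn^{3/2}$, and \eqref{eq:boot} finishes the proof.
\end{proof}

\subsection{The Reverse Thinning Lemma}\label{ss:reverse}

In this subsection $t=(1-a)T$. By the symmetry of $W_t$,
\begin{equation}\label{eq:half}
\pi_T(n)\le\p(Z_T\ge n)\le2\Omega_n .
\end{equation}
Proposition \ref{prop:key} will control the density on $\{0,\dots,n\}$. Larger values of $X$ are handled by the following lemma, proved in the Appendix.

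\begin{lemma}\label{lem:tail}
If $n\ge\max(2,eT)$ is an integer and $H(T_a(X)|\pi_{aT})\le\pi_{aT}(n)$, then
\[
\E\big[X\log(X/T);X\ge n\big]\le Cn^{3/2}\log(n/T)\,\pi_T(n).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Let $f$ be the density of $X$, let $r=P_tf-1$, and put $\eps=e^{-7\eta}\eps_n$. For $0\le m\le n$, the hypothesis and \eqref{eq:min} give $\phi(1+r(m))\le\eps/\pi_{aT}(m)\le1$. Thus $1+r(m)\le e$, and by \eqref{eq:phi}
\begin{equation}\label{eq:r}
r(m)^2\le6\eps/\pi_{aT}(m),\qquad0\le m\le n .
\end{equation}
We cancel these values of $r$ by a finite Bessel sum. Set
\[
u=\sum_{l=0}^n\beta_l\psi_l,\qquad\beta_l=e^t\sum_{k=0}^l\frac{(-t)^k}{k!}r(l-k).
\]
Lemma \ref{lem:bessel}(1) and the binomial theorem show that $P_tu=r$ on $\{0,\dots,n\}$. We have
\[
|\beta_l|\le b_l:=e^t\sum_{k=0}^l\frac{(2t)^k}{k!}|r(l-k)|,
\]
and we claim that
\begin{equation}\label{eq:b}
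b_l^2\le6\,\pi_T(n)/\pi_T(l)\le6,\qquad0\le l\le n .
\end{equation}
Let $0\le k\le l\le n$. Then $\binom{n-l+k}k(1-a)^ka^{n-l}\le1$. Also $\binom lk\binom{n-l+k}k\ge\binom nk$, because $(l-i)(n-l+k-i)\ge(k-i)(n-i)$ for $0\le i<k$. Consequently
\[
t^{2k}\frac{\pi_{aT}(n)}{\pi_{aT}(l-k)}\frac{\pi_T(l)}{\pi_T(n)}
=(n\eta^2)^k\,\frac{(1-a)^ka^{n-l}}{\ff lk}
\le\frac{(n\eta^2)^k}{\ff nk}\le(e\eta^2)^k .
\]
Together with \eqref{eq:r}, this gives
\[
b_l\sqrt{\pi_T(l)/\pi_T(n)}\le\sqrt6\,e^{-7\eta/2}\sum_{k\ge0}\frac{(2\sqrt e\,\eta)^k}{k!}\le\sqrt6 .
\]
The second inequality in \eqref{eq:b} is \eqref{eq:min}, so the claim is proved.

By orthonormality, $\|u\|_\infty\le\sqrt{6(n+1)}$. Proposition \ref{prop:key} therefore applies to $g=(f-1-u)/(1+\sqrt{6(n+1)})$, and gives
\[
\sum_{j=0}^n(f-1-u)(j)^2\pi_T(j)\le Cn^4\sum_{j=0}^n\p(W_t\ge n-j)\pi_T(j)\le Cn^4\Omega_n .
\]
To estimate $u(j)$ for $0\le j\le n$, use $|J_{j-l}|\le t^{j-l}/(j-l)!$ in the terms $l\le j$. By the binomial theorem,
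\[
|u(j)|\le b_j+\sum_{k=1}^{n-j}b_{j+k}|J_k| .
\]
The log-concavity of $\pi_T$ and \eqref{eq:b} give $\pi_T(j)b_{j+k}^2\le6\pi_T(n-k)$. Hence, by the Cauchy--Schwarz inequality and \eqref{eq:half},
\[
u(j)^2\pi_T(j)\le6(n+1)\Big(\pi_T(n)+\sum_{k\ge1}\pi_T(n-k)J_k^2\Big)\le18(n+1)\Omega_n .
\]
With \eqref{eq:phi} we conclude that $\sum_{j\le n}\phi(f(j))\pi_T(j)\le Cn^4\Omega_n$.

Finally, $f(j)\pi_T(j)\le1$ and $j!\le j^j$ imply
\begin{equation}\label{eq:logf}
\log f(j)\le T+j\log(j/T)\le2j\log(j/T),\qquad j\ge eT .
\end{equation}
So $\sum_{j>n}\phi(f(j))\pi_T(j)\le\p(Z_T>n)+2\E[X\log(X/T);X>n]$. Lemma \ref{lem:tail} and \eqref{eq:half} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
For $\nu\ge0$ we have $J_\nu^2\le|J_\nu|\le e^T\pi_T(\nu)$, and for $k\ge n$ we have $\pi_T(k+1)\le\pi_T(k)/e$. Thus
\[
\p(Z_T+W_t\ge6n)\le(1+e^T)\p(Z_T\ge3n)\le2(1+e^{n/e})e^{-2n}\Omega_n\le\Omega_n/2 .
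\]
So there is an integer $l\in[n,6n)$ with
\[
\E_{\pi_T}\psi_l^2=\p(Z_T+W_t=l)\ge\Omega_n/(10n).
\]
Put $r=P_t\psi_l=\pi_t(\cdot-l)$ and $\mu=\E_{\pi_T}\psi_l=\E_{\pi_{aT}}r\in[0,1]$. Since $|\psi_l|\le1$, the function
\[
f=\frac{1+\psi_l}{1+\mu}
\]
is a probability density with respect to $\pi_T$, with $0\le f\le2$. Let $X$ have this density. By \eqref{eq:phi},
\[
H(T_a(X)|\pi_{aT})\le\E_{\pi_{aT}}r^2=\sum_{k\ge0}\pi_{aT}(l+k)\pi_t(k)^2
\le\eps_n\sum_{k\ge0}\frac{(aTt^2/n)^k}{k!^2}\le e^{2\eta}\eps_n .
\]
The inequalities of Cauchy--Schwarz, Markov and Jensen give
\[
\mu^2\le\pi_{aT}([n,\infty))\E_{\pi_{aT}}r^2\le e^{-1}\E_{\pi_T}\psi_l^2 .
\]
Using \eqref{eq:phi} again, $H(X|\pi_T)\ge\frac1{16}(\E_{\pi_T}\psi_l^2-\mu^2)\ge\Omega_n/(320n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Put $y=t\sqrt{n/T}=(1-a)\sqrt{Tn}$. For all $j$ we have $\pi_T(j)\le\pi_T(n)(n/T)^{n-j}$. So, for $n\ge eT$ and $k\ge0$, $\p(Z_T\ge n-k)\le2\pi_T(n)(n/T)^k$. Conditioning on $W_t$ gives
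\[
\Omega_n\le2\pi_T(n)\sum_{k\ge0}\frac{y^{2k}}{k!^2}\le2\pi_T(n)e^{2y}.
\]
Conversely, take $k=\lfloor y\rfloor$ and let $n\to\infty$. Then $J_k\sim t^k/k!$, and $\ff nk/n^k$ stays bounded away from zero. By Stirling's formula, for large $n$,
\[
\Omega_n\ge\pi_T(n-k)J_k^2\ge\pi_T(n)e^{2y}/n .
\]

Now let $n$ be as in the statement, so that $\eps\le\pi_{aT}(n)<(n+1)\eps/(aT)$. As $\eps\to0$ we have $n\sim\log(1/\eps)/\log\log(1/\eps)$ and $\eta\to0$. Moreover $\eps_{n-1}/\eps\to\infty$ and $\eps_{n+2}/\eps\to0$. Applying Theorem \ref{thm:main}(1) with $n-1$ and Theorem \ref{thm:main}(2) with $n+2$, we find
\[
\Omega_{n+2}/(Cn)\le\omega_{a,T}(\eps)\le Cn^4\log(n/T)\,\Omega_{n-1}.
\]
The result follows, since $\pi_T(n)=e^{-t}a^{-n}\pi_{aT}(n)$.
\end{proof}

\subsection{The threshold $3T$}\label{ss:cutoff}

In this subsection the Bessel functions and Charlier polynomials are those with parameter $T$.

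\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
\emph{Upper bounds.} Let $X\in\mathcal M_n(T)$ have density $f$, with $T$ so large that $n\ge eT$. All error terms below are uniform in $X$. Put
\[
j_0=n-2T-T^{2/5}=T+x\sqrt T+o(\sqrt T),\qquad j_1=T+T^{3/5}.
\]

For $j\le j_0$, Proposition \ref{prop:key} and Lemma \ref{lem:bessel}(4) give
\[
|f(j)-1|\le CT^{3/2}\exp(-T^{1/15})=o(1).
\]
In particular $\p(X>j_0)=\p(Z_T>j_0)+o(1)=\Phi(-x)+o(1)$.

For $j_0<j\le j_1$ we show that $f(j)\le2+o(1)$. Put $y=\lfloor\sqrt T\rfloor$, $m=j-y$ and $D=\lfloor(n-m)/2\rfloor=T+O(T^{3/5})$. Let $Y$ have law $c_y^2\pi_T$. By \eqref{eq:atom} and \eqref{eq:dual},
\[
f(j)\le1/\p(Y\le D).
\]
We find the limit law of $Y$ by the usual moment argument for orthogonal polynomials. The recurrence \eqref{eq:charlier} reads
\[
(d-T)c_k(d)=\sqrt{T(k+1)}\,c_{k+1}(d)+k\,c_k(d)+\sqrt{Tk}\,c_{k-1}(d).
\]
After division by $\sqrt{Ty}$, the three coefficients tend to $1,0,1$ when $k=y+O(1)$. So the $p$-th moment of $(Y-T)/\sqrt{Ty}$ tends to the number of $\pm1$ paths of length $p$ from $0$ to $0$. These are the moments of the arcsine law on $[-2,2]$, which is therefore the limit law. Since $(D-T)/\sqrt{Ty}\to0$ uniformly in $j$, we get $\p(Y\le D)\to1/2$, as required.

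For $j_1<j\le n$, Lemma \ref{lem:atom} gives $f(j)\le400(1+T)$, while $\p(Z_T>j_1)$ decays faster than any power of $T$. For $j>n$ and $k=\lfloor T\rfloor$ we have $\ff jk\ge(j/2)^2(3T/2)^{k-2}$. Since $\E\ff Xk=T^k$,
\[
\E[X^2;X>n]\le9T^2(2/3)^k=o(1).
\]
With \eqref{eq:logf}, these bounds show that $\p(X>j_1)$ and $\E[\log_+f(X);X>j_1]$ tend to zero. Therefore
\begin{align*}
H(X|\pi_T)&=\E\log f(X)\le\Phi(-x)\log2+o(1),\\
d_{\mathrm{TV}}(X,\pi_T)&=\E\big(1-1/f(X)\big)_+\le\Phi(-x)/2+o(1).
\end{align*}

\emph{Lower bounds.} Fix a smooth $\chi:\R\to[0,1]$ with compact support in $(0,\infty)$, and put
\begin{equation}\label{eq:example}
s=\sum_{l>n}(-1)^l\chi\Big(\frac{l-n}{\sqrt T}\Big)\psi_l,\qquad f=1+\frac{s}{\max(1,\|s\|_\infty)} .
\end{equation}
Then $0\le f\le2$, and $P_Tf=1$ on $\{0,\dots,n\}$ by Lemma \ref{lem:bessel}(1). So $f$ is the density of some $X\in\mathcal M_n(T)$. Write $\chi(y)=\int e^{i\xi y}\hat\chi(\xi)\,\dd\xi$. By \eqref{eq:gen} and \eqref{eq:bessel},
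\begin{align*}
(-1)^js(j)=\sum_\nu J_\nu\,\chi\Big(\frac{j+\nu-n}{\sqrt T}\Big)
&=\int e^{i\xi(j-n)/\sqrt T}\,e^{2iT\sin(\xi/\sqrt T)}\,\hat\chi(\xi)\,\dd\xi\\
&=\chi\Big(\frac{j+2T-n}{\sqrt T}\Big)+O(T^{-1/2})
\end{align*}
uniformly in $j$, because $|2T\sin(\xi/\sqrt T)-2\xi\sqrt T|\le|\xi|^3/(3\sqrt T)$.

The pair $((-1)^{Z_T},(Z_T-T)/\sqrt T)$ converges in law to $(\sigma,G)$, where $\sigma$ is a fair sign and $G$ is an independent standard normal variable. Hence
\[
H(X|\pi_T)\to\E\phi\big(1+\sigma\chi(G-x)\big),\qquad d_{\mathrm{TV}}(X,\pi_T)\to\tfrac12\E\chi(G-x).
\]
Let $\chi$ increase to $\mathbf 1_{(0,\infty)}$, and note that $\frac12(\phi(0)+\phi(2))=\log2$.
\end{proof}

\begin{remark}
The nearly extremal laws \eqref{eq:example} have a simple description. In the range $T+O(\sqrt T)$ they look like $\pi_T$ to the left of $n-2T$, and like $\pi_T$ conditioned on being even to the right of $n-2T$.
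\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:large}]
Put $t=(1-a)T$. First take $n=\lceil3T+2T^{2/3}\rceil$. By Lemma \ref{lem:bessel}(4) and the Chernoff bound for $Z_T$,
\[
\Omega_n\le\p(Z_T\ge T+T^{2/3})+\p(W_t\ge2T+T^{2/3})\le C\exp(-T^{1/3}/C).
\]
For large $T$ the bound in Theorem \ref{thm:main}(1) is less than $h$, so $\ell_{a,T}(h)\ge e^{-7\eta}\eps_n$. Stirling's formula gives
\[
\liminf_{T\to\infty}\frac1T\log\ell_{a,T}(h)\ge\log\frac{ea^3}{27}+a-7\sqrt{a/3}.
\]

Next fix $x<x_h$ and take $n=\lfloor3T+x\sqrt T\rfloor$. For a suitable $\chi$ and all large $T$, the density \eqref{eq:example} satisfies $H(X|\pi_T)\ge h$. By \eqref{eq:gen}, $P_t\psi_l(m)$ is the coefficient of $z^{m-l}$ in $e^{-t+T(z-a/z)}$. Cauchy's estimate on the circle of radius $\rho=\sqrt{a/3}$ gives $|P_t\psi_l(m)|\le e^{-t+2\rho T}\rho^{l-m}$. Thus
\[
\E_{\pi_{aT}}(P_t\psi_l)^2\le(a/3)^l\,e^{T(1+a+4\rho)}.
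\]
The sum defining $s$ has $O(\sqrt T)$ terms, all with $l>n$. By \eqref{eq:phi},
\[
\limsup_{T\to\infty}\frac1T\log H(T_a(X)|\pi_{aT})\le\log\frac{ea^3}{27}+a+4\sqrt{a/3}.
\]
Both $7\sqrt{a/3}$ and $a+4\sqrt{a/3}$ are at most $5\sqrt a$.
\end{proof}

\subsection{The fastest rate in the Law of Thin Numbers}\label{ss:rates}

The link between the rate and the first non-Poisson moment comes from \cite{HJK1,HJK2}. We prove the version that we need, whose first part has no moment assumption.

\begin{lemma}\label{lem:rate}
Let $T>0$ and let $n\ge1$ be an integer.
\begin{enumerate}
\item If $D_N(X)=o(N^{2-2n})$, then $X\in\mathcal M_n(T)$.
\item If $X\in\mathcal M_n(T)$ has a bounded density, then $D_N(X)=O(N^{-2n})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma(z)=\E z^X$ and $S_N=\sum_{i\le N}T_{1/N}(X_i)$.

(1) By Pinsker's inequality, $\Gamma(1-1/N)^N=\p(S_N=0)=e^{-T}+o(N^{1-n})$. Hence $\Gamma(1-1/N)=e^{-T/N}+o(N^{-n})$. Suppose that $1\le k\le n$ and $\E\ff Xi=T^i$ for $i<k$. Taylor's formula gives $z_N\in(1-1/N,1)$ with
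\[
\frac{\Gamma^{(k)}(z_N)}{k!}=(-N)^k\Big(\Gamma(1-1/N)-\sum_{i<k}\frac{(-T/N)^i}{i!}\Big)\longrightarrow\frac{T^k}{k!}.
\]
By monotone convergence $\E\ff Xk=T^k$, and we conclude by induction.

(2) The function $F(v)=e^{-Tv}\Gamma(1+v)$ is entire of exponential type, and $F(v)=1+O(v^{n+1})$ at the origin. So there is $A=A(X)$ such that $|F(v)|\le e^{A|v|}$ and $|F(v)-1|\le A|v|^{n+1}e^{A|v|}$ on $\mathbb C$. It follows that
\[
|F(v/N)^N-1|\le AN^{-n}|v|^{n+1}e^{A|v|}.
\]
By \eqref{eq:charlier} with parameter $T$, we have $F(v/N)^N=\sum_d\E c_d(S_N)\,(\sqrt Tv)^d/\sqrt{d!}$. The density of $S_N$ with respect to $\pi_T$ is bounded. Thus \eqref{eq:phi} and Parseval's identity give
\[
D_N(X)\le\sum_{d\ge1}\big(\E c_d(S_N)\big)^2=\frac T\pi\int_{\mathbb C}|F(v/N)^N-1|^2e^{-T|v|^2}\,\dd^2v=O(N^{-2n}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Fix $x\ne x_h$, put $n=\lfloor3T+x\sqrt T\rfloor$, and let $T$ be large. If $x<x_h$, Theorem \ref{thm:cutoff} provides $X\in\mathcal M_n(T)$ with bounded density and $H(X|\pi_T)\ge h$. Then $\gamma_T(h)\ge2n$ by Lemma \ref{lem:rate}(2). If $x>x_h$, no $X$ with $H(X|\pi_T)\ge h$ belongs to $\mathcal M_n(T)$. Then $\gamma_T(h)\le2n-2$ by Lemma \ref{lem:rate}(1).
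\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:charlier}]
Put $y_*=(\sqrt x-\sqrt t)^2\le t$ and $d=\lfloor y_*\rfloor$. The bound $k!\le e\sqrt{k+1}\,(k/e)^k$ gives
\begin{equation}\label{eq:stirling}
\pi_t(x)\ge\frac{e^{-t\phi(x/t)}}{e\sqrt{x+1}}.
\end{equation}
This settles the case $x=t$, so assume that $x\ne t$.

We define a positive nonincreasing function $\zeta$ on $[0,y_*]$. For $x=0$ let $\zeta\equiv t$. For $x>0$ let $w$ run from $x$ to $\sqrt{xt}$, so that $y=(w-t)(x-w)/w$ increases from $0$ to $y_*$, and set $\zeta(y)=|w-t|$. If $\sigma$ is the sign of $x-t$, then in both cases
\[
\zeta(y)+\frac{ty}{\zeta(y)}=\sigma(x-t-y).
\]
Let $q_k=\sigma^kQ_k(x)$, so that $q_0=1$ and $q_1=\zeta(0)$. Suppose that $1\le k\le y_*$ and $q_k\ge\zeta(k-1)q_{k-1}>0$. By \eqref{eq:charlier} and the monotonicity of $\zeta$,
\[
\frac{q_{k+1}}{q_k}\ge\sigma(x-t-k)-\frac{tk}{\zeta(k)}=\zeta(k).
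\]
By induction, $|Q_d(x)|\ge\prod_{k<d}\zeta(k)\ge\exp\int_0^d\log\zeta$. Therefore
\begin{equation}\label{eq:action}
c_d(x)^2\ge\frac{e^{A(d)}}{e\sqrt{d+1}},\qquad A(b):=\int_0^b\log\frac{\zeta(y)^2}{ty}\,\dd y .
\end{equation}

We claim that $A(y_*)=t\phi(x/t)$. This is immediate for $x=0$. For $x>0$ we integrate by parts. The boundary terms vanish because $\zeta(y_*)^2=ty_*$, and we get
\[
A(y_*)=y_*-2\int_x^{\sqrt{xt}}\frac{x-w}w\,\dd w=x\log\frac xt-x+t .
\]
Finally, $\zeta\le|x-t|\le3\sqrt{ty_*}$, so
\[
A(y_*)-A(d)\le\int_d^{y_*}\log\frac{9y_*}y\,\dd y\le1+\log9 .
\]
Multiplying \eqref{eq:stirling} and \eqref{eq:action}, we obtain
\[
\pi_t(x)c_d(x)^2\ge\frac1{9e^3\sqrt{(4t+1)(t+1)}}\ge\frac1{400(1+t)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Put $m=n-\lfloor t\rfloor$, where $t=(1-a)T$. Then $m\ge(1-1/e)n\ge(e-1)T$, so $m\ge2$ and $L:=\log(m/(aT))>1/2$. We estimate $\E V(T_a(X))$ from both sides, where
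\[
V(k)=k\log\frac k{aT}\,\mathbf 1_{k\ge m}.
\]

For the upper bound, use Young's inequality $xy\le\phi(x)+e^y-1$ with $y=\theta V$ and $\theta=1/(6mL)\le1/6$. It gives
\[
\theta\E V(T_a(X))\le\pi_{aT}(n)+\sum_{k\ge m}e^{\theta V(k)}\pi_{aT}(k).
\]
For $k\ge m$ and $\lambda=\log((k+1)/(aT))>1/2$, we have $V(k+1)-V(k)\le1+\lambda\le3\lambda$. So consecutive terms of the series have ratio at most $e^{-\lambda/2}\le e^{-1/4}$. With \eqref{eq:min}, this yields
\begin{equation}\label{eq:Vup}
\E V(T_a(X))\le CmL\,\pi_{aT}(m).
\end{equation}

For the lower bound, let $j\ge n$, $Y_j\sim1+\Bin(j-1,a)$ and $p_j=\p(Y_j\ge m)$. Size-biasing the binomial law gives
\[
\E[V(T_a(X))\mid X=j]=ajp_j\E\Big[\log\frac{Y_j}{aT}\,\Big|\,Y_j\ge m\Big]\ge ajp_j\max\Big(L,\log\frac jT\Big).
\]
For the second term in the maximum, we dropped the conditioning and used Jensen's inequality with $\E(1/Y_j)\le1/(aj)$.

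Let $R=\min(1/a,j/n)\ge1$. Markov's inequality gives $p_n\le a(n-1)/(m-1)\le4a$. The $j-1$ trials contain $\lfloor j/n\rfloor$ disjoint blocks of size $n-1$, so
\[
p_j\ge1-(1-p_n)^{\lfloor j/n\rfloor}\ge\tfrac14\min(1,p_nj/n)\ge p_nR/16 .
\]
On the other hand, $\min(L,\log(j/T))\le\log(n/T)+\log R\le R\log(n/T)$. Hence
\begin{equation}\label{eq:Vlow}
\E[V(T_a(X))\mid X=j]\ge\frac{ap_nL}{16\log(n/T)}\,j\log\frac jT .
\end{equation}
Finally,
\[
ap_n\ge\frac mn\,\p(\Bin(n,a)=m)=\frac mn\,\frac{\pi_{aT}(m)\pi_t(\lfloor t\rfloor)}{\pi_T(n)}\ge\frac{m\,\pi_{aT}(m)}{Cn^{3/2}\pi_T(n)} .
\]
Multiply \eqref{eq:Vlow} by $\p(X=j)$, sum over $j\ge n$, and compare with \eqref{eq:Vup}.
\end{proof}

\begin{thebibliography}{HJK2}

\bibitem[BOO]{BOO} A. Borodin, A. Okounkov and G. Olshanski, \emph{Asymptotics of Plancherel measures for symmetric groups}, J. Amer. Math. Soc. \textbf{13} (2000), 481--515.

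\bibitem[B]{B} Z. Brady, \emph{Sieves and iteration rules}, Ph.D. thesis, Stanford University, 2017.

\bibitem[HJK1]{HJK1} P. Harremo\"es, O. Johnson and I. Kontoyiannis, \emph{Thinning, entropy, and the law of thin numbers}, IEEE Trans. Inform. Theory \textbf{56} (2010), 4228--4244.

\bibitem[HJK2]{HJK2} P. Harremo\"es, O. Johnson and I. Kontoyiannis, \emph{Thinning and information projections}, arXiv:1601.04255.

\bibitem[J]{J} K. Johansson, \emph{Discrete orthogonal polynomial ensembles and the Plancherel measure}, Ann. of Math. \textbf{153} (2001), 259--296.

\bibitem[K]{K} I. Kavvadias, \emph{Thinning operation via the Poisson--F\"ollmer process}, arXiv:2608.02927.

\bibitem[MS]{MS} A. Moitra and M. Saks, \emph{A polynomial time algorithm for lossy population recovery}, Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013.

\bibitem[PSW]{PSW} Y. Polyanskiy, A. T. Suresh and Y. Wu, \emph{Sample complexity of population recovery}, arXiv:1702.05574.

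\bibitem[R]{R} A. R\'enyi, \emph{A characterization of Poisson processes}, Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl. \textbf{1} (1956), 519--527.

\bibitem[S]{S} A. Selberg, \emph{Lectures on sieves}, in Collected Papers, Vol. II, Springer, 1991.

\bibitem[Sz]{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem[W]{W} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem[Y]{Y} Y. Yu, \emph{Monotonic convergence in an information-theoretic law of small numbers}, IEEE Trans. Inform. Theory \textbf{55} (2009), 5412--5422.

\end{thebibliography}

\end{document}
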